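# A quarter-period law governs the arrangement of time delays in the continuum Kuramoto model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical coupling of delay-coupled oscillators depends on which links carry which delays. We ask how far rearrangement alone can raise it, for infinitely many all-to-all coupled phase oscillators with Lorentzian frequencies and bounded symmetric delays. When delays are reduced to phase lags, every arrangement of a given closed set of delays has a finite critical coupling if and only if all lags are attractive and any two are less than a quarter period apart. At exactly a quarter period, two equally frequent attractive lags have a unique arrangement with no instability. Its order parameters decay from every initial density, at every coupling strength. With explicit delays and small frequency width $\gamma$, this arrangement raises the critical coupling from order $\gamma$ to order $\gamma\ln(1/\gamma)$, and no arrangement with the same histogram exceeds that order.

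## I. Introduction

A transmission delay shifts the phase at which a signal arrives, so a link can either pull two oscillators together or push them apart. A standard description is the Kuramoto model with symmetric link delays,

$$\dot\theta_i=\omega_i+\frac KN\sum_{j=1}^N\sin[\theta_j(t-\tau_{ij})-\theta_i],\qquad \tau_{ij}=\tau_{ji}.\tag{1}$$

We take Lorentzian frequencies with centre $\mu>0$ and half-width $\gamma$, and call a delay *attractive* if $\cos\mu\tau>0$. For weak coupling and narrow frequency distributions, delays are commonly replaced by the phase lags $\mu\tau_{ij}$ [1].

The onset of synchronization is known for a single delay [2] and for independently drawn delays or lags [3,4]. Petkoski *et al.* [5] showed that the histogram of delays does not determine it. They found different stability boundaries for three placements of two delays:

- a random placement;
- model A, with one delay inside two populations and the other between them;
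- model B, with a different delay inside each population and a random equal mixture between them.

For a given network one can study the spectrum of the matrix $e^{-i\mu\tau_{ij}}$ [6], or of a limiting kernel, as is done without delays [7]. The usual transition is known to disappear for widely distributed shear [8] and for lags uniform on the whole circle [9].

These works fix the architecture. Here we consider all arrangements at once. Can rearrangement prevent synchronization when every link is reciprocal, attractive and equally strong?

In the continuum phase-lag model it can, exactly when two lags are at least a quarter period apart (Theorems 1 and 3). At a quarter period it suffices to sort the links between the two equal populations of model B into a *half graph*. This contrasts with lag-free identical oscillators, which synchronize globally on connected threshold graphs [10]. With explicit delays we compute the threshold of the half graph for small $\gamma$ (Theorem 2) and prove that its order is the largest possible for its histogram (Theorem 4).

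The linear mechanism is related to Livšic's model of the Volterra operator and its complex symmetric Jacobi form [11]. In the opposite direction, Rugh's complex Perron–Frobenius criterion gives a spectral gap for unimodular entries whose phases spread by less than $\pi/4$, and it has since been refined [12]. We use symmetry of the links to locate an unstable eigenvalue for all spreads below the sharp value $\pi/2$.

## II. Model

Nodes are points $x$ of a standard probability space. An *arrangement* is a measurable family $h_{xy}=h_{yx}$ of probability distributions on $[0,\tau_*]$, from which the delays between $x$ and $y$ are drawn. Its histogram is $h=\iint h_{xy}\,dx\,dy$. Put

$$W(\lambda;x,y)=\int e^{-\lambda\tau}h_{xy}(d\tau),\qquad \hat h(\lambda)=\int e^{-\lambda\tau}h(d\tau),\qquad m=\hat h(i\mu).$$

Kernels are identified with operators on $L^2$. The constant kernel $1$ is denoted by $J$, the Hilbert–Schmidt norm by $\|\cdot\|_2$, and the inner product, linear in its second argument, by $(\cdot,\cdot)$.

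All results concern the continuum form of Eq. (1). We rotate at frequency $\mu$, measure time in units of $1/\gamma$, and set $k=K/2\gamma$. Each node carries a probability density $\rho_x(\theta,\omega,t)$ with frequency marginal $g(\omega)=1/[\pi(1+\omega^2)]$. In terms of $u=e^{i\theta}$, it is transported by

$$\dot u=i\omega u+k(\xi-\bar\xi u^2).\tag{2}$$

The order parameter and the local field are

$$z(x,t)=\iint e^{i\theta}\rho_x\,d\theta\,d\omega,\qquad \xi(x,t)=\iint e^{-i\mu\tau}z(y,t-\gamma\tau)\,h_{xy}(d\tau)\,dy.\tag{3}$$

Initial data consist of any measurable family of densities and any measurable history with $|z|\le1$. The *phase-lag model* replaces $t-\gamma\tau$ by $t$.

Linearization about incoherence gives $\dot z=-z+k\xi$. Its modes $z=\varphi(x)e^{\ell t}$ satisfy

$$(1+\ell)\varphi=kW(\lambda)\varphi,\qquad \lambda=i\mu+\gamma\ell.\tag{4}$$

The critical coupling $K_c$ is the infimum of those $K>0$ with an unstable root, $\operatorname{Re}\ell>0$. Such a root has $|\ell|<|1+\ell|\le k$, because $\|W(\lambda)\|\le1$. The phase-lag threshold $K_c^0$ is $2\gamma$ divided by the largest positive real part of an eigenvalue of $W(i\mu)$, and is infinite if there is none.

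Asymptotic statements refer to $\gamma\to0$ with $\mu$ and the delays fixed, and we write

$$L=\ln\frac1{\gamma\tau_*}.$$

For the random arrangement $h_{xy}=h$ we have $W=\hat hJ$. Hence $K_c^0=2\gamma/\operatorname{Re}m$ if $\operatorname{Re}m>0$, and $K_c^0=\infty$ otherwise. With explicit delays, an unstable root requires

$$1<k\operatorname{Re}m+\gamma\tau_*k^2.\tag{5}$$

**Nested arrangements.** Give each node a uniform rank $r\in[0,1]$ and an independent label $\eta$, which specifies a delay distribution $h_\eta$. Each link draws its delay from the distribution of its higher-ranked end. With $\langle\cdot\rangle$ the average over labels, let

$$f_\eta(\lambda)=\int e^{-\lambda\tau}h_\eta(d\tau),\qquad m_1=\langle f_\eta\rangle=\hat h,\qquad m_2=\langle f_\eta^2\rangle .$$

We call the arrangement *echo-free* if $|f_\eta(i\mu)|$ is a nonzero constant and $m_2(i\mu)=0$. For example, any histogram with $\hat h(2i\mu)=0$ has such an arrangement: draw $\eta$ from $h$ and take $h_\eta=\delta_\eta$.

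**Two equally frequent delays.** Let $\tau_{1,2}=\bar\tau\mp\Delta$. Every arrangement of $h=(\delta_{\tau_1}+\delta_{\tau_2})/2$ has the form

$$h_{xy}=\tfrac12(1+S)\delta_{\tau_1}+\tfrac12(1-S)\delta_{\tau_2},$$

where $S(x,y)$ is real and symmetric, $|S|\le1$, and $\iint S=0$. Assume that $\operatorname{Re}m=(\cos\mu\tau_1+\cos\mu\tau_2)/2$ is positive. Then

$$W(\lambda)=e^{-\lambda\bar\tau}[\cosh(\lambda\Delta)J+\sinh(\lambda\Delta)S],\qquad W(i\mu)=m(J+iB),\tag{6}$$

with $B=bS$ and $b=\tan\mu\Delta$.

The condition $|b|\ge1$ is equivalent to $\cos\mu(\tau_2-\tau_1)\le0$. Under it, take the nested arrangement with two equally likely labels, for which $S=\pm1/b$. It is echo-free, since

$$f_\pm(i\mu)=m(1\pm i).\tag{7}$$

For $|b|=1$ this is the half graph. Its nodes are $x=\pm r\in[-1,1]$, and a link has delay $\tau_1$ exactly when $x+y>0$. It differs from model B only in the placement of the links between positive and negative nodes.

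## III. Low-dimensional dynamics

We first show that a forced population forgets its initial state. The continuation to complex frequencies follows Ott and Antonsen [13], and the hyperbolic metric was used for oscillators in Ref. [14]. No analyticity of the initial density is needed.

A *response* to a bounded measurable field $\xi(t)$ is the order parameter of any density with marginal $g$ transported by Eq. (2). Write $[f]=\limsup_{t\to\infty}|f(t)|$. Fatou's lemma gives $[\int f]\le\int[f]$ for uniformly bounded families.

**Lemma 1.** *Responses $z,z'$ to $\xi,\xi'$ satisfy, for every $t_0\ge0$,*

$$[z-z']\le k[\xi-\xi'],\qquad [z]\le k[\xi],\qquad [z(\cdot-t_0)-z]\le3kt_0[\xi].\tag{8}$$

*For any other frequency density with $g''\in L^1$, the first two bounds hold with $k$ replaced by $C_gk$, where $C_g<\infty$.*

*Proof.* Replace $\omega$ in Eq. (2) by $\Omega$, with $s=\operatorname{Im}\Omega\ge0$. Then

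$$\frac d{dt}(1-|u|^2)=2s|u|^2-2k(1-|u|^2)\operatorname{Re}(\bar\xi u).$$

The closed unit disc is invariant, and for $s>0$ solutions enter its interior immediately.

Let $s>0$, and take solutions $u,u'$ with fields $\xi,\xi'$. Interpolate linearly between the fields, and between the values of the solutions at a time $t_1>0$. The derivative $v$ along this family obeys

$$\dot v=(i\Omega-2k\bar\xi u)v+k(\delta\xi-u^2\overline{\delta\xi}),\qquad\delta\xi=\xi'-\xi .$$

Its hyperbolic length $\Lambda=|v|/(1-|u|^2)$ therefore satisfies

$$\dot\Lambda\le\frac{1+|u|^2}{1-|u|^2}\,\bigl(k|\delta\xi|-s\Lambda\bigr).$$

Thus $\Lambda(t)\le(k/s)\sup_{t\ge t_1}|\delta\xi|+\Lambda(t_1)e^{-s(t-t_1)}$. Integrating along the family, and letting $t$ and then $t_1$ tend to infinity, gives

$$[u-u']\le\frac ks[\xi-\xi'].\tag{9}$$

The flow $U_t(\Omega,u_0)$ is bounded and analytic for $\operatorname{Im}\Omega>0$, and continuous up to the real axis. It is therefore reproduced by the Poisson kernels $\mathcal P_\Omega$. By Eq. (9), the integral of $U_t(\omega,e^{i\theta})-U_t(\omega,0)$ against each Poisson kernel tends to zero. These kernels span a dense subspace of $L^1$, so the same holds against the initial density at almost every fixed $\theta$. Dominated convergence in $\theta$ gives

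$$z(t)-\int g(\omega)U_t(\omega,0)\,d\omega\to0.\tag{10}$$

For the Lorentzian the integral is $U_t(i,0)$, and Eq. (9) gives the first bound. Comparison with the zero field and the uniform density gives the second. Equation (2) then gives $[\partial_tU_t(i,0)]\le3k[\xi]$, which proves the third.

For general $g$, put $g_s=\mathcal P_{is}*g$, so that $\partial_s^2g_s=-\mathcal P_{is}*g''$. Taylor's formula reads

$$g=g_1-\mathcal P_{i/2}*\bigl(\partial_sg_s|_{s=1/2}\bigr)-\int_0^1s\,\mathcal P_{is}*g''\,ds .$$

Hence $g=\int\mathcal P_\Omega\,\varpi(d\Omega)$ for a finite signed measure with $C_g=\int|\varpi|(d\Omega)/\operatorname{Im}\Omega<\infty$. The integral in Eq. (10) equals $\int U_t(\Omega,0)\,\varpi(d\Omega)$, and Eq. (9) applies under it. ∎

### A. Global incoherence

**Theorem 1.** *Consider an echo-free nested arrangement with arbitrary initial data.*

*(a) In the phase-lag model, $z(x,t)\to0$ for every $x$ and every $K>0$. This holds for any frequency density with $g''\in L^1$, including Lorentzians and Gaussians.*

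*(b) With explicit delays and Lorentzian frequencies, $z(x,t)\to0$ for every $x$ whenever*

$$3k(1+k)e^{2k}\gamma\tau_*<1.\tag{11}$$

*For fixed $a<1$ and small $\gamma$, this includes all $K\le a\gamma L$.*

A signal that goes up to a higher-ranked node and returns acquires that node's lag twice. These returns cancel when $m_2=0$, so the reciprocal network behaves as a feed-forward one. Phase symmetry preserves the cancellation at large amplitudes.

*Proof.* Write $f_\eta=f_\eta(i\mu)$ and $H_\eta v(t)=\int e^{-i\mu\tau}v(t-\gamma\tau)h_\eta(d\tau)$. The field splits into contributions from lower and higher ranks:

$$\xi(r,\eta)=H_\eta P(r)+Q(r),\qquad P(r)=\int_0^r\langle z\rangle\,dr',\qquad Q(r)=\int_r^1\langle H_\eta z\rangle\,dr'.\tag{12}$$

Let $p(r)=[P(r)]$, $q(r)=[Q(r)]$, and $M=\sup_r(p+q)\le1$. Lemma 1 gives $[z(r,\eta)]\le k(p+q)$, so $p(r)\le k\int_0^r(p+q)$. By Gronwall's inequality,

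$$M\le e^k\sup q.\tag{13}$$

Put $\varepsilon=3k\gamma\tau_*$. The last bound of Lemma 1 gives

$$[H_\eta z-f_\eta z]\le\varepsilon M,\qquad[H_\eta P-f_\eta P]\le\varepsilon M .$$

Fix $r$, and let $\zeta$ be a response to $|f|P(r)$, where $|f|$ is the common modulus of the $f_\eta$. Equation (2) is invariant under a common rotation of $u$ and $\xi$. Thus $f_\eta\zeta/|f|$ is a response to $f_\eta P(r)$, and

$$\bigl[z(r,\eta)-f_\eta\zeta/|f|\bigr]\le k\bigl(q(r)+\varepsilon M\bigr).$$

Multiply by $f_\eta$ and average. The term containing $\zeta$ vanishes because $\langle f_\eta^2\rangle=0$, which leaves

$$[\langle H_\eta z(r,\eta)\rangle]\le kq(r)+(1+k)\varepsilon M .$$

Consequently $q(r)\le(1+k)\varepsilon M+k\int_r^1q$, and $\sup q\le(1+k)\varepsilon e^kM$. Together with Eq. (13),

$$M\le(1+k)\varepsilon e^{2k}M.$$

Under Eq. (11) this forces $M=0$, and hence $[z]=0$. In the phase-lag model $H_\eta=f_\eta$, so the argument applies with $\varepsilon=0$ and with $C_gk$ in place of $k$. ∎

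### B. Critical couplings

**Theorem 2.** *An echo-free nested arrangement has $K_c^0=\infty$ and $K_c\ge(1-o(1))\gamma L$. If also $\operatorname{Re}m>0$ and $m_2'(i\mu)\ne0$, then*

$$K_c\sim\frac{2\gamma L}{|m|+\operatorname{Re}m}.\tag{14}$$

*Proof.* Put $w=k/(1+\ell)$. With $P,Q$ now denoting mode amplitudes, Eq. (4) reads $\varphi=w(f_\eta(\lambda)P+Q)$. It is equivalent to

$$P'=w(m_1P+Q),\qquad Q'=-w(m_2P+m_1Q),\qquad P(0)=Q(1)=0.\tag{15}$$

At an unstable root, $|w|\le k$ and $|m_1|\le1$. Gronwall's inequality gives $\sup|P|\le e^k\sup|Q|$ and $\sup|Q|\le|m_2|e^k\sup|P|$. A nonzero mode therefore requires $|m_2|e^{2k}\ge1$. This is impossible in the phase-lag model. With delays, $|m_2(\lambda)|\le2\gamma\tau_*k$, which gives the lower bound.

For Eq. (14), let $k=O(L)$, so that unstable roots have $\lambda-i\mu=O(\gamma L)$. Choose $\kappa=(m_1^2-m_2)^{1/2}$ near $m$. The coefficient matrix of Eq. (15) has square $(w\kappa)^2I$. The boundary conditions become $\kappa\cosh\kappa w=m_1\sinh\kappa w$, that is, $m_2e^{2\kappa w}=(m_1+\kappa)^2$. Uniformly in the relevant range, this is

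$$\gamma\ell\,\exp\frac{2mk}{1+\ell}=\frac{4m^2}{m_2'(i\mu)}+o(1).\tag{16}$$

The supremum of $\operatorname{Re}[2m/(1+\ell)]$ over $\operatorname{Re}\ell>0$ is $|m|+\operatorname{Re}m$. If $k\le aL$ and $a(|m|+\operatorname{Re}m)<1$, the left side of Eq. (16) tends uniformly to zero, so there is no unstable root.

If $k=aL$ and $a(|m|+\operatorname{Re}m)>1$, choose $\ell_0$ in the right half-plane with $2am/(1+\ell_0)=1+i\vartheta$ for a real $\vartheta$. Choose integers $j$ with $2\pi j/L\to\vartheta$. Near $\ell_0$, the $j$th logarithmic branch of Eq. (16), divided by $L$, is

$$\frac{2am}{1+\ell}=1+i\vartheta+o(1).$$

Hurwitz's theorem gives a root tending to $\ell_0$. ∎

### C. The quarter-period law

We use the following standard facts [15]. Let $A$ be Hilbert–Schmidt, with nonzero eigenvalues $\sigma_j=\alpha_j+i\beta_j$ counted with algebraic multiplicity.

- There are orthonormal vectors $e_j$ with $(e_j,Ae_j)=\sigma_j$. In particular, $\sum|\sigma_j|^2\le\|A\|_2^2$.
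- For $n\ge2$, $\operatorname{tr}A^n=\sum\sigma_j^n$.
- The determinant $\det_2(1-A)$ is analytic in $A$, equals $1$ at $A=0$, and is bounded by $\exp(\|A\|_2^2/2)$. It vanishes exactly when $1$ is an eigenvalue.

**Lemma 2.** *Suppose that, throughout a family of arrangements, $W(i\mu)$ has an eigenvalue of real part at least $s>0$. Then $K_c\le(1+o(1))2\gamma/s$ uniformly in the family.*

*Proof.* Otherwise there are $k>1/s$, widths $\gamma_n\to0$ and arrangements $W_n$ with no unstable root at $k$. Pass to a subsequence along which the given eigenvalues tend to $\sigma$ and, by Montel's theorem, $\det_2(1-wW_n(\lambda))$ converges locally uniformly to $\mathcal D(w,\lambda)$.

We have $\mathcal D(0,i\mu)=1$ and $\mathcal D(1/\sigma,i\mu)=0$. The determinants of Eq. (4) thus converge to the nonzero function $\mathcal D(k/(1+\ell),i\mu)$, which vanishes at $\ell=k\sigma-1$. This point has positive real part, contradicting Hurwitz's theorem. ∎

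**Theorem 3.** *For a nonempty closed set $D\subset[0,\tau_*]$, the following are equivalent.*

1. *For all $\tau,\tau'\in D$, both $\cos\mu\tau>0$ and $\cos\mu(\tau-\tau')>0$.*
2. *Every arrangement with delays in $D$ has $K_c^0<\infty$.*
3. *$K_c=O(\gamma)$ uniformly over all arrangements with delays in $D$.*

*Proof.* Suppose that statement 1 fails. If some delay is not attractive, put it on every link. Then $K_c^0=\infty$, and $K_c\ge2\sqrt{\gamma/\tau_*}$ by Eq. (5). Otherwise two attractive delays have $|b|\ge1$, and Theorem 2 applies to the arrangement of Eq. (7). In both cases statements 2 and 3 fail.

Now assume statement 1. Modulo $2\pi$, the lags lie in a closed subinterval of $(-\pi/2,\pi/2)$ of length less than $\pi/2$. Let $\psi$ be the point of $[-\pi/4,\pi/4]$ nearest its midpoint. All lags then lie within some $\phi<\pi/4$ of $\psi$.

Write $e^{i\psi}W(i\mu)=A_1+iA_2$, with real symmetric kernels. They satisfy $(1,A_11)\ge\cos\phi$ and $\|A_2\|_2\le\sin\phi$. The eigenvalues of $A_1+iA_2$ obey

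$$\sum(\alpha_j^2-\beta_j^2)=\|A_1\|_2^2-\|A_2\|_2^2 .$$

We adapt Kahan's estimate for nearly Hermitian matrices [16]. Put $s=\max\{0,\sup_j(\alpha_j-|\beta_j|)\}$ and $X=\sum\min(\alpha_j,s)\,e_je_j^*$. Since $(\alpha_j-s)_+\le|\beta_j|$,

$$\|A_1-X\|_2^2=\|A_1\|_2^2-\sum\alpha_j^2+\sum(\alpha_j-s)_+^2\le\|A_2\|_2^2 .$$

Also $X\le s$ as an operator. Testing on the constant function gives $s\ge\cos\phi-\sin\phi>0$.

The supremum defining $s$ is attained, because eigenvalues can accumulate only at zero. As $|\sin\psi|\le\cos\psi$, the corresponding eigenvalue of $W(i\mu)$ has real part at least $s\cos\psi$. Therefore

$$K_c^0\le\frac{2\gamma}{\cos\psi\,(\cos\phi-\sin\phi)}\tag{17}$$

for every arrangement. Lemma 2 gives statement 3. ∎

### D. The worst arrangement of two delays

Theorem 3 allows the histogram to vary. We now fix the equal-weight bimodal histogram used for the stability diagrams of Ref. [5]. Let $K^*$ be the supremum of $K_c$ over its arrangements, which may depend on $\gamma$.

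**Theorem 4.** *Let $h=(\delta_{\tau_1}+\delta_{\tau_2})/2$, with $\operatorname{Re}m>0$.*

*(a) If $|b|<1$, then $K^*\le(1+o(1))\,2\gamma/[(1-b^2)\operatorname{Re}m]$.*

*(b) If $|b|=1$, the half graph is the only arrangement with $K_c^0=\infty$. Precisely, $S(x,y)=\operatorname{sgn}(v(x)+v(y))$ almost everywhere, for a function $v$ uniformly distributed on $[-1,1]$.*

*(c) If $|b|=1$, or if $|b|>1$ and $\operatorname{Im}m\ne0$, then*

$$(1-o(1))\gamma L\le K^*\le C\gamma L$$

*for small $\gamma$, with $C=C(\mu,\tau_1,\tau_2)$. If $|b|>1$ and $\operatorname{Im}m=0$, the same holds with upper bound $C\gamma L^2$.*

*Proof of (a).* The eigenvalues of $J+iB$ have $\alpha_j=|(1,e_j)|^2\ge0$, so $\sum\alpha_j\le1$. Since $(1,B1)=0$, we have $\sum\sigma_j^2=1-\|B\|_2^2$. In particular $\sum\alpha_j\beta_j=0$, and

$$\sum\alpha_j\operatorname{Re}(m\sigma_j)=\operatorname{Re}m\sum\alpha_j^2,\qquad \sum\alpha_j^2=1-\|B\|_2^2+\sum\beta_j^2.\tag{18}$$

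As $\|B\|_2\le|b|$, some eigenvalue has $\operatorname{Re}(m\sigma_j)\ge(1-b^2)\operatorname{Re}m$. Apply Lemma 2.

*Proof of (b).* If $K_c^0=\infty$, the first identity in Eq. (18) forces all $\alpha_j=0$. The second then shows that there are no nonzero eigenvalues and that $\|S\|_2=1$. Hence $\Gamma=(J+S)/2$ takes only the values $0$ and $1$. Expanding traces gives

$$0=\operatorname{Re}\operatorname{tr}(J+iB)^3=1-3\|S1\|^2,$$

$$0=\operatorname{Re}\operatorname{tr}(J+iB)^4=1-4\|S1\|^2+\operatorname{tr}S^4=16\operatorname{tr}\{[\Gamma(J-\Gamma)]^2\}.$$

Such identities are known to force the half graph [17], and we include the argument. Let $\mathcal N_x=\{y:\Gamma(x,y)=1\}$ and $d(x)=|\mathcal N_x|$. The last trace equals

$$\iint|\mathcal N_x\setminus\mathcal N_y|\,|\mathcal N_y\setminus\mathcal N_x|\,dx\,dy,$$

so almost every two neighbourhoods are nested. Thus $\int d=1/2$ and $\iint\min(d(x),d(y))=\int d^2=1/3$.

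For $\Phi(s)=|\{d>s\}|$, these relations give $\int\Phi=1/2$ and $\int\Phi^2=\int2s\Phi=1/3$. Hence $\int_0^1(\Phi-1+s)^2ds=0$, and $d$ is uniform. By nestedness and symmetry, almost every $\mathcal N_y$ is an upper level set of $d$ with measure $d(y)$. It is therefore $\{d>1-d(y)\}$. Take $v=2d-1$.

*Proof of (c).* The lower bound follows from Eq. (7) and Theorem 2. For the upper bound, all constants and error terms will depend only on $\mu,\tau_1,\tau_2$. Let $1\le k\le\gamma^{-1/2}$ and $\epsilon=\gamma k$, so that $\epsilon\le1/k$ and $\epsilon\to0$. Assume that Eq. (4) has no unstable root at this $k$.

**Step 1: an operator without delay.** Write Eq. (6) as $W=n(\lambda)[\chi(\lambda)J+iB]$, where

$$n=\frac{e^{-\lambda\bar\tau}\sinh\lambda\Delta}{ib},\qquad\chi=ib\coth\lambda\Delta .$$

At $\lambda=i\mu$ we have $n=m$, $\chi=1$ and $\chi'\ne0$.

Set $R=|b|+2$. For $|\sigma|\le4R$, the contraction principle gives an analytic solution $\lambda_k(\sigma)=i\mu+O(\epsilon)$ of

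$$\lambda=i\mu-\gamma+\gamma k\,n(\lambda)\sigma.\tag{19}$$

Put $\chi_k=\chi\circ\lambda_k$. The $j$th Taylor coefficient of $\chi_k-1$ is $O(\epsilon(4R)^{-j})$. The map $A\mapsto iB+J\chi_k(A)$ is therefore a contraction of the ball $\|A\|\le R$. Its fixed point, an operator root as in the theory of pencils [18], satisfies

$$A=iB+J\chi_k(A)=J+iB+E,\qquad\|E\|_2=O(\epsilon).$$

If $A\varphi=\sigma\varphi$, then $[\chi_k(\sigma)J+iB]\varphi=\sigma\varphi$. Thus $\lambda_k(\sigma)$ solves Eq. (4), with $1+\ell=kn\sigma$. Stability implies

$$\operatorname{Re}(m\sigma_j)\le C/k\tag{20}$$

for every eigenvalue $\sigma_j=\alpha_j+i\beta_j$ of $A$.

**Step 2: factorization.** For $\operatorname{Re}\sigma>0$, define

$$G=(1,(\sigma-iB)^{-1}1),\qquad\Theta=\frac{1-G}{1+G},\qquad F=\frac{1-(1,\chi_k(A)(\sigma-iB)^{-1}1)}{1+G}.$$

Since $B$ is self-adjoint, $\operatorname{Re}G>0$ and $|\Theta|<1$. The numerator of $F$ is the rank-one perturbation determinant $\det[(\sigma-A)(\sigma-iB)^{-1}]$. Its zeros in this half-plane are the eigenvalues of $A$, with multiplicity.

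For $|\sigma|\le2R$, the Taylor series gives $\chi_k(\sigma)-\chi_k(A)=Y(\sigma)(\sigma-A)$, with $\|Y\|=O(\epsilon)$. Hence

$$\sigma-iB-\chi_k(\sigma)J=(1-JY(\sigma))(\sigma-A).$$

Multiplying by $(\sigma-iB)^{-1}$ and taking determinants yields

$$F=(1+O(\epsilon))\,\frac{1-\chi_k(\sigma)G}{1+G}.\tag{21}$$

Thus $F=\Theta+O(\epsilon)$. For $|\sigma|\ge2R$ this estimate follows directly from the definition.

Because $B$ is compact, $F$ is meromorphic on the Riemann sphere away from $0$. Being bounded in the half-plane, it extends analytically across every boundary point except possibly $0$, with modulus $1+O(\epsilon)$ there.

A bounded analytic function is the product of a Blaschke product, a singular inner function and an outer function [19]. Here the singular measure can lie only at $0$, and the outer factor has logarithmic modulus $O(\epsilon)$. Therefore $-\ln|F|=V+O(\epsilon)$, where

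$$V(\sigma)=2a\operatorname{Re}\frac1\sigma+\sum_{\alpha_j>0}\ln\left|\frac{\sigma+\bar\sigma_j}{\sigma-\sigma_j}\right|,\qquad a\ge0,\quad\sum_{\alpha_j>0}\alpha_j<\infty.\tag{22}$$

**Step 3: concentration near zero.** Let $\nu=a\delta_0+\sum_{\alpha_j>0}\alpha_j\delta_{\sigma_j}$, a measure in the variable $\alpha+i\beta$. Both $V$ and $\ln|\Theta|$ are harmonic for $|\sigma|>R$ and odd under $\sigma\mapsto-\bar\sigma$. Using $(1,B1)=0$, their expansions are

$$V=\operatorname{Re}\left[\frac{2\nu(\mathbb C)}\sigma+\frac{2i\int\beta\,d\nu}{\sigma^2}+O(\sigma^{-3})\right],\qquad-\ln|\Theta|=\operatorname{Re}\left[\frac2\sigma+O(\sigma^{-3})\right].$$

On $|\sigma|=2R$ we have $|G|\le1/4$. The two functions thus differ by $O(\epsilon)$ on the right semicircle, and by oddness on the whole circle. Comparing Fourier coefficients gives

$$\nu(\mathbb C)=1+O(\epsilon),\qquad\int\beta\,d\nu=O(\epsilon).$$

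Integrating Eq. (20) now gives $\int\alpha\,d\nu=\sum_{\alpha_j>0}\alpha_j^2\le C/k$. There are three ways to bound $\int|\beta|\,d\nu$.

- If $\operatorname{Im}m\ne0$, the function $-\beta\operatorname{Im}m$ is at most $C/k$ on the support of $\nu$ and has integral $O(\epsilon)$. Hence $\int|\beta|\,d\nu\le C/k$.
- In every case, Cauchy–Schwarz gives $\int|\beta|\,d\nu\le(C/k)^{1/2}(\sum\beta_j^2)^{1/2}$, and $\sum\beta_j^2\le\|A\|_2^2\le C$.
- If $|b|=1$, then $\sum(\alpha_j^2-\beta_j^2)=\operatorname{Re}\operatorname{tr}A^2\ge-C\epsilon$. Since $\alpha_j\ge\operatorname{Re}(e_j,Ee_j)$, the negative $\alpha_j$ contribute at most $\|E\|_2^2$ to $\sum\alpha_j^2$. Thus $\sum\beta_j^2\le C/k$, and the preceding bound improves to $C/k$.

Set $s=1/k$ if $\operatorname{Im}m\ne0$ or $|b|=1$, and $s=k^{-1/2}$ otherwise. We have shown that $\int|\sigma|\,d\nu\le Cs$. By Markov's inequality, at least half the mass of $\nu$ lies in a disc of radius $Cs$ about zero. Applying $-\ln(1-t)\ge t$ to each term of Eq. (22) gives

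$$V(s)\ge\int\frac{2s}{|s+\sigma|^2}\,d\nu(\sigma)\ge\frac cs,\qquad |F(s)|\le Ce^{-c/s}.\tag{23}$$

**Step 4: comparing two couplings.** Choose $k$ so that $1/s=C_1L$, and suppose that $K_c>4\gamma k$. For small $\gamma$, the preceding steps apply at both $k$ and $2k$, and Eq. (23) holds for both at the same $s$.

In particular $\Theta(s)\to0$, so $G(s)\to1$. The function $G$ does not depend on the coupling. By Eq. (21), both $\chi_k(s)$ and $\chi_{2k}(s)$ lie within $Ce^{-c/s}$ of $1/G(s)$.

On the other hand, Eq. (19) gives $\lambda_{2k}(s)-\lambda_k(s)=\gamma ks\,(m+o(1))$. Since $ks\ge1$ and $\chi'(i\mu)\ne0$,

$$c\gamma\le|\chi_{2k}(s)-\chi_k(s)|\le Ce^{-cC_1L}.$$

This is false for a sufficiently large $C_1$ and all small $\gamma$. Hence $K_c\le4\gamma k$ for every arrangement. ∎

### E. Comparison of the architectures

Let $T=2\pi/\mu$, and take equally frequent delays $7T/8$ and $9T/8$. The lags are $\mp\pi/4$, so both are attractive, with $m=1/\sqrt2$ and $b=1$. Equation (6) and Theorem 2 give the following thresholds.

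| Arrangement | Nonzero eigenvalues of $W(i\mu)$ | $K_c^0$ |
|---|---|---|
| Random | $m$ | $2\sqrt2\,\gamma$ |
| Model A | $m,\ im$ | $2\sqrt2\,\gamma$ |
| Model B | $m/2$, double | $4\sqrt2\,\gamma$ |
| Half graph | none | $\infty$ |

With explicit delays, the first three have $K_c=O(\gamma)$ by Lemma 2. For the half graph, $m_2=e^{-2\lambda\bar\tau}\cosh2\lambda\Delta$ has a simple zero at $i\mu$, so $K_c\sim\sqrt2\,\gamma L$.

Finitely many populations cannot produce an infinite phase-lag threshold with attractive delays. If there are $n$ populations and $\cos\mu\tau\ge c>0$ on all links, the population matrix has $\operatorname{Re}\operatorname{tr}W(i\mu)\ge c$. Hence $K_c^0\le2\gamma n/c$.

## IV. Summary

In the continuum phase-lag model, a quarter period is the exact spread of attractive lags at which an arrangement can remove the onset of synchronization. Echo-free nested arrangements do so globally and at every coupling. Explicit delays make the cancellation imperfect. For two equally frequent attractive delays a quarter period apart, the largest critical coupling is then of order $\gamma\ln(1/\gamma)$.

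Several questions remain open. Theorem 4 leaves a gap between $\gamma L$ and $\gamma L^2$ when $|b|>1$ and $\operatorname{Im}m=0$, and it does not cover unequal weights. The upper bounds establish linear instability without identifying the state that follows. Finally, we have not treated finite networks, where the feed-forward structure may strongly amplify fluctuations.
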